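# Which Experts Survive Over-specification in Gaussian-gated Mixture of Experts?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Gaussian-gated mixture of experts is fitted with too many components, the gate can hide errors in the experts and slow their estimation. Existing theory for this model covers affine experts. We treat arbitrary smooth experts with an output bias. We give a necessary and sufficient condition for the remaining expert parameters to keep the rate $n^{-1/4}$ under every amount of over-specification. When it fails, the limiting local minimax rate is at best $n^{-1/8}$. For experts that are linear in a set of features, we characterize the limiting exponent of every parameter through sum-of-squares identities, and we determine exactly when it is zero. Every rational exponent in $[0,1/4]$ occurs. For neural experts the activation is decisive. The output weights have limiting exponent $1/4$ for GELU networks with one hidden layer, $1/8$ for tanh and sigmoid networks of any depth, and $0$ for ReLU features.

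## 1 INTRODUCTION

A mixture of experts [2] combines several regression functions through input-dependent weights. In the Gaussian-gated mixture of experts (GMoE) [3, 4], the weights come from a Gaussian mixture model for the input. The number of experts is rarely known, so one often fits more than necessary. Nguyen, Nguyen, Nguyen and Ho [1] studied the cost of doing so for affine experts. They found a partial differential equation (PDE) that couples the gate to the expert, called it the *exterior interaction*, and left general experts as an open direction. We ask which experts interact with the gate, and how much they lose.

**Related literature.** The benchmark rate for over-specified mixtures is $n^{-1/4}$ [5]. Location-scale Gaussian mixtures are slower, with an exponent given by a system of polynomial equations [6, 7]. Zhang and Zhang [8] recently solved that system and its analogue in [1]. Thai et al. [9] refined the loss of [1] and proposed merging redundant experts. These GMoE results all concern affine experts.

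For nonlinear experts, the general results we know of are sufficient conditions for other gates. They include algebraic independence for covariate-free gates [10] and strong identifiability for softmax gates [11, 12]. The condition of [10] fails once the output bias and the noise variance are both free, and models that violate it are handled there one at a time.

**GMoE setting.** Let $f_{\mathcal L}$ and $f_{\mathcal D}$ be the Gaussian densities on $\mathbb R^d$ and $\mathbb R$. For an expert function $h:\mathbb R^d\times\mathbb R^q\to\mathbb R$ and $\theta=(c,\Gamma,\eta,b,\nu)$, set
$$F(x,y|\theta)=f_{\mathcal L}(x|c,\Gamma)\,f_{\mathcal D}(y|h(x,\eta)+b,\nu),\qquad p_G=\int F(\cdot|\theta)\,dG(\theta).$$
The parameter lies in a compact set $\Theta$ on which $\Gamma\succ0$ and $\nu>0$. The data are i.i.d. from $p_{G_0}$, where $G_0=\sum_{j=1}^{k_0}\pi_j^0\delta_{\theta_j^0}$. We assume the following throughout.

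- **(A1)** $h$ is infinitely differentiable in $\eta$. It and its $\eta$-derivatives are continuous in $(x,\eta)$ and grow at most polynomially in $x$, locally uniformly in $\eta$.
- **(A2)** The true atoms are interior to $\Theta$, and their gates $(c_j^0,\Gamma_j^0)$ are distinct. For almost every $x$, the pairs $(h(x,\eta_j^0)+b_j^0,\nu_j^0)$ are distinct.
- **(A3)** For each $j$, the functions $1,\partial_{\eta_1}h(\cdot,\eta_j^0),\dots,\partial_{\eta_q}h(\cdot,\eta_j^0)$ are linearly independent. Within $\Theta$, only $(\eta_j^0,b_j^0)$ gives the $j$-th true mean function.

**Maximum likelihood estimation.** Let $\mathcal O_{k,\beta}$ be the set of probability measures on $\Theta$ with at most $k>k_0$ atoms, each of mass at least $\beta>0$. This is the class used in the proofs of [1]. The maximum likelihood estimator (MLE) $\widehat G_n$ maximizes $\sum_i\log p_G(X_i,Y_i)$ over $\mathcal O_{k,\beta}$. Up to
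$$m:=k-k_0+1$$
fitted atoms can approach one true atom.

**Theoretical challenges.** For affine experts, $F$ is a Gaussian density in $(x,y)$, so the problem is one of Gaussian moment matching. A nonlinear expert destroys this structure. A direct expansion then gives a new polynomial system for each expert and each $m$, and the relative scales of its unknowns are not known in advance.

We avoid solving these systems. We show that redundant components can multiply any fitted component by a small polynomial in $x$ and $\partial/\partial b$, to arbitrarily high accuracy. Conversely, up to the statistical error, the fitted gates act only through polynomial factors. The rates therefore depend on how squares of expert perturbations behave modulo polynomial multiples.

**Overall contributions.** Write $n^{-\kappa_m}$ for the local minimax rate of a coordinate of $\eta$, defined in Section 2, and let $\kappa_\infty=\lim_m\kappa_m$.

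**1. Smooth experts.** All coordinates have $\kappa_m=1/4$ for all $m$ if and only if an explicit cone of matrices is trivial. Otherwise some coordinate has $\kappa_\infty\le1/8$ (Theorem 1).

**2. Experts linear in features.** We give an algebraic formula for $\kappa_\infty$, and a finite chain of subspaces that decides whether $\kappa_\infty=0$ (Theorem 2).

**3. Neural network experts.** We compute $\kappa_\infty$ for standard activations, including deep networks (Theorem 3).

| Expert | Parameters | $\kappa_\infty$ |
|---|---|---|
| GELU or softplus, one hidden layer | all of $\eta$ | $1/4$ |
| SiLU, two or more hidden layers | all of $\eta$ | $1/4$ |
| tanh or sigmoid, any depth; SiLU, one hidden layer | hidden / output weights | $1/4$ / $1/8$ |
| $\sum_{l=1}^q\eta_l\tanh^l(x_1)$ | $\eta_l$ | $l/(4q)$ |
| Affine, polynomial, ReLU or Fourier features | all of $\eta$ | $0$ |
| Affine or ReLU features, gate covariance known | all of $\eta$ | $1/4$ |

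*Table 1: Limiting exponents. Networks have generic true weights.*

**Practical implication.** Over-specification can ruin the estimation of some experts while leaving the exponent of others unchanged. For affine and ReLU features, the damage comes from the trainable gate covariance, and it disappears when that covariance is known. The location of the gate plays no role.

**Paper organization.** Section 2 defines the exponents. Section 3 states the theorems and sketches their proofs, Section 4 gives examples, and Section 5 concludes. Full proofs are in the appendices.

**Notation.** $H^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$ is the squared Hellinger distance. $\mathcal P$ is the ring of real polynomials in $x$. A product of function spaces means the span of the products of their elements. The Hermite polynomials are defined by $e^{\xi t-t^2/2}=\sum_l\mathrm{He}_l(\xi)t^l/l!$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the model, $G_0$, $k$ and $\beta$. The constants $C$ and $\gamma$ in the theorems do not depend on $m$.

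## 2 PRELIMINARIES

**Proposition 1 (Identifiability).** *If $G$ is a finitely supported probability measure on $\Theta$ and $p_G=p_{G_0}$, then $G=G_0$.*

**Voronoi cells.** Fix any true atom $\theta^0=(c^0,\Gamma^0,\eta^0,b^0,\nu^0)$. Following [7, 1], let $\mathcal A(G)$ index the atoms of $G$ whose nearest true atom is $\theta^0$. For $\lambda\in\mathbb R^q\setminus\{0\}$, let $D_\lambda(G,G')$ be the Hausdorff distance between $\{\lambda^\top\eta_i:i\in\mathcal A(G)\}$ and the corresponding set for $G'$. An empty set is replaced by $\{0\}$. This is a bounded pseudometric, and for a nonempty cell
$$D_\lambda(G,G_0)=\max_{i\in\mathcal A(G)}|\lambda^\top(\eta_i-\eta^0)|.$$

Define $\kappa_m(\lambda)$ as the supremum of all $\kappa\ge0$ such that, for every $\beta>0$,
$$D_\lambda(G,G_0)\lesssim H(p_G,p_{G_0})^{2\kappa}\qquad\text{for all }G\in\mathcal O_{k,\beta}.\tag{1}$$
It is non-increasing in $m$, and we call its limit $\kappa_\infty(\lambda)$. The next result shows that $\kappa_m(\lambda)$ is the local minimax exponent and that the MLE attains it.

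**Proposition 2 (Local minimax rate).** *Let $\beta\le\min_j\pi_j^0$ and $\mathcal N_n=\{G\in\mathcal O_{k,\beta}:H(p_G,p_{G_0})\le n^{-1/2}\}$.*

*(a) If (1) holds, in particular if $0\le\kappa<\kappa_m(\lambda)$, then*
$$\sup_{G\in\mathcal N_n}\mathbb E_GD_\lambda(\widehat G_n,G)\lesssim(\log n/n)^{\kappa}.$$

*(b) If $\kappa>\kappa_m(\lambda)$ and $\beta$ is small enough, then*
$$\limsup_{n\to\infty}\ n^\kappa\inf_{\widetilde G_n}\sup_{G\in\mathcal N_n}\mathbb E_GD_\lambda(\widetilde G_n,G)=\infty,$$
*where the infimum is over all estimators.*

Both propositions are proved in Appendix B. Appendix A shows that $1/(4m)\le\kappa_m(\lambda)\le1/4$ always holds.

## 3 PARAMETER ESTIMATION RATES

### 3.1 Smooth Experts

**Interaction cone.** All derivatives of $h$ below are taken in $\eta$ at $\eta^0$. Define
$$\mathcal M=\mathcal P+\sum_{l=1}^q\mathcal P\,\partial_lh,\qquad
\mathcal C(\mathcal M)=\big\{A\succeq0:\ \nabla h^\top A\nabla h\in\mathcal M,\ \ \operatorname{tr}(A\nabla^2h)\in\mathcal M\big\}.$$

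**Theorem 1.**

*(a) If $\mathcal C(\mathcal M)=\{0\}$, then (1) holds with $\kappa=1/4$. Hence $\kappa_m(\lambda)=1/4$ for all $m$ and $\lambda$.*

*(b) If $A\in\mathcal C(\mathcal M)$ and $A\lambda\ne0$, then $\kappa_m(\lambda)\le\frac18+\frac C{\sqrt m}$. If both memberships in $\mathcal M$ hold with constant coefficients, then $\kappa_m(\lambda)\le\frac18+\frac Cm$.*

*(c) Restrict to measures with $\Gamma_i=\Gamma^0$ for all $i\in\mathcal A(G)$. Then (a) holds with $\mathcal M$ replaced by the smaller space $\mathcal M_0=\operatorname{span}\{1,x_1,\dots,x_d,\partial_1h,\dots,\partial_qh\}$.*

Thus the limiting exponent of the whole vector $\eta$ never lies strictly between $1/8$ and $1/4$.

Every $A\in\mathcal C(\mathcal M)$ produces an exterior interaction. Indeed, the chain rule gives
$$\partial_{\eta_l}F=\partial_lh\,\partial_bF,\qquad
\operatorname{tr}(A\nabla_\eta^2F)=\operatorname{tr}(A\nabla^2h)\,\partial_bF+(\nabla h^\top A\nabla h)\,\partial_b^2F.$$
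So there are polynomials $P_0,\dots,P_q$ in $(x,t)$ such that, at $\theta^0$,
$$\operatorname{tr}(A\nabla_\eta^2F)=P_0(x,\partial_b)F+\sum_{l=1}^qP_l(x,\partial_b)\,\partial_{\eta_l}F.\tag{2}$$

### 3.2 Experts Linear in Features

Let $h(x,\eta)=\eta^\top g(x)$ and $\mathcal V=\operatorname{span}\{1,g_1,\dots,g_q\}$. We regard $\lambda$ as the functional $\lambda(b+\eta^\top g)=\lambda^\top\eta$ on $\mathcal V$.

**Variance identities.** A *variance identity of order $N\ge1$* is a congruence in a formal variable $\varepsilon$,
$$\sum_{i=1}^Mw_i\,u_i^2\equiv p\pmod{\varepsilon^N}.\tag{3}$$
Here $u_i\in\mathcal V[\varepsilon]$ and $w_i,p\in\mathcal P[\varepsilon]$, with $u_i=0$ and $w_i=1$ at $\varepsilon=0$. Its *$\lambda$-order* $\mu$ is the lowest power of $\varepsilon$ that appears in any $\lambda(u_i)$.

**Slow subspace.** Let $\mathcal U\subseteq\mathcal V$ be a subspace containing $1$. Put $\mathcal W_0=\operatorname{span}\{1\}$ and
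$$\mathcal W_{l+1}=\Big\{f\in\mathcal U:\ f^2+\textstyle\sum_if_i^2\in\mathcal P\,\mathcal W_l\,\mathcal U\ \text{ for some finite family } f_i\in\mathcal U\Big\}.\tag{4}$$
This set contains $\mathcal W_l$. It is a subspace because $(f+f')^2+(f-f')^2=2f^2+2f'^2$. Let $\mathcal U'$ be the subspace at which the chain stops.

Now put $\mathcal V_0=\mathcal V$ and $\mathcal V_{l+1}=\mathcal V_l'$. This decreasing chain stops within $q$ steps at a subspace $\mathcal S$, which we call the *slow subspace*.

**Theorem 2.** *Let $h=\eta^\top g$.*

*(a) $\kappa_\infty(\lambda)=\inf\mu/(2N)$, where the infimum is over all variance identities.*

*(b) If $\lambda$ vanishes on $\mathcal V_l$, then $\kappa_m(\lambda)\ge2^{-l-1}$ for all $m$. In particular, $\kappa_\infty(\lambda)\ge2^{-q-1}$ if $\lambda$ vanishes on $\mathcal S$.*

*(c) If $\lambda$ does not vanish on $\mathcal S$, then $\kappa_m(\lambda)\le Cm^{-\gamma}$ for some $\gamma>0$.*

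The systems in [1, 6, 8] involve moments up to order $2m$. Part (a) says that, in the limit, only the second conditional moment of $Y$ matters. Parts (b) and (c) identify exactly the parameters whose rates deteriorate without bound.

### 3.3 Neural Network Experts

Consider a fully connected network with activation $\sigma$ and a bias in every hidden unit. Write
$$h(x,\eta)=\sum_{l=1}^Jv_l\,\sigma(z_l(x,\zeta)),\qquad\eta=(v,\zeta).$$
Here $z_1,\dots,z_J$ are the pre-activations of the last hidden layer, and $\zeta$ collects all hidden weights and biases. We call the true network *generic* if all its weights are nonzero and the following holds.

- For tanh, sigmoid and SiLU: no nontrivial rational combination of the pre-activations of all hidden units is constant.
- For GELU and softplus with one hidden layer: the input weight vectors are pairwise non-parallel.

The first condition holds for almost every $\eta^0$. So does the second when $d\ge2$.

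**Theorem 3.** *Let the true network be generic.*

*(a) For tanh or sigmoid networks of any depth, every hidden parameter has $\kappa_m=1/4$, while every output weight satisfies*
$$\frac18+\frac1{8m}\le\kappa_m\le\frac18+\frac Cm.$$
*The same holds for SiLU with one hidden layer, with $C/\sqrt m$ in place of $C/m$.*

*(b) For SiLU with at least two hidden layers, and for GELU or softplus with one hidden layer, $\kappa_m(\lambda)=1/4$ for all $m$ and $\lambda$.*

### 3.4 Proof Sketch

**Bounds on the error.** The atoms in a cell lie within $\delta^{1/(2m)}$ of the true atom, where $\delta$ is the Hellinger error. Each gate ratio is therefore a polynomial up to $O(\delta)$. The second conditional moment then says that a positive sum of squares of expert errors is $O(\delta)$ modulo polynomial multiples. Each use of this fact halves an exponent. This parallels facial reduction [15] and Sturm's error bound for linear matrix inequalities [16], which suggested the chain $\mathcal V_l$.

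**Constructions.** Splitting an atom along Gauss–Hermite nodes while reducing its variance is a known way to match moments [13, 14, 8]. We split the gate and the bias in this way, and then tilt the quadrature weights. The tilt realizes an arbitrary small operator $1+P(x,\partial_b)$ with positive weights. Such operators cancel the right side of (2), and they turn any variance identity into an approximation of the whole density.

## 4 EXAMPLES

**Features whose rates collapse.** We have $\mathcal W_1=\mathcal V$, and hence $\mathcal S=\mathcal V$, in each of these cases:

- polynomial features, since $g_l^2\in\mathcal P$;
- ReLU features $g_l=\max(z_l,0)$ with $z_l$ affine, since $g_l^2=z_lg_l$;
- Fourier pairs $\cos z_l,\sin z_l$, since their squares sum to $1$.

By Theorem 2(c), every coefficient has $\kappa_\infty=0$.

This includes affine experts $h=a^\top x$ at every gate location. Consequently, the inequality of [1, Theorem 1], which gives the slope rate $n^{-1/4}$ when all $c_j^0\ne0$, fails for large $m$. The reason is that
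$$\Gamma\,\partial_c\partial_bF=\partial_aF-c\,\partial_bF$$
is a linear dependence for every $c$. The loss in [9] already uses the slower slope exponent at all locations, and [8] also reports gaps in the proofs of [1].

**Known gate covariance.** For affine or ReLU features, every element of $\mathcal M_0$ is piecewise affine. If $\sum_i(a_i^\top g)^2\in\mathcal M_0$, its quadratic part vanishes on every piece. Each $a_i^\top g$ is then constant, so $a_i=0$ by (A3). Theorem 1(c) restores the exponent $1/4$ for every $m$.

**All rational exponents.** Let $g_l=\psi^l$ for $1\le l\le q$, where $\psi=\tanh x_1$ is transcendental over $\mathcal P$. We claim that the coefficient of $\psi^l$ has
$$\kappa_\infty=l/(4q).$$

The polynomial $1+z^{2q}-(q+1)^{-1}\sum_{l=0}^qz^{2l}$ is nonnegative, so it is a sum of squares. Hence $1+z^{2q}=\sum_if_i(z)^2$, where $\deg f_i\le q$ and the $f_i$ include a nonzero multiple of each $z^l$. For an integer $s\ge1$, the functions $u_i=\varepsilon f_i(\varepsilon^s\psi)$ form a variance identity with $N=2qs+2$ and $\mu=ls+1$. Letting $s\to\infty$ gives $\kappa_\infty\le l/(4q)$.

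Conversely, take any identity (3). Let $\mu_l$ be the lowest $\varepsilon$-order of the $\psi^l$-coefficients of the $u_i$. For $l\ge1$, the coefficient of $\psi^{2l}$ in (3) gives
$$2\mu_l\ge\min\Big\{N,\ \min_{a\ge1}(\mu_{l-a}+\mu_{l+a})\Big\},$$
because the leading terms of squares cannot cancel. If $\mu_l-lN/(2q)$ had a negative minimum over $0\le l\le q$, its largest minimizer would violate this inequality. So $\mu_l/(2N)\ge l/(4q)$, and Theorem 2(a) proves the claim.

**Sharpness of Theorem 2(b).** Take the $q$ features $\psi,\psi^2,\psi^4,\dots,\psi^{2^{q-1}}$ and the identity
$$z^2+\sum_{l=1}^{q-1}\big(z^{2^l}-\tfrac12\big)^2=\tfrac{q-1}4+z^{2^q}.$$
The same substitution gives $\kappa_\infty\le2^{-q-1}$ for the coefficient of $\psi$. The preceding lower bound, applied with top degree $2^{q-1}$, gives equality.

## 5 CONCLUSION

A Gaussian gate interacts with an expert by multiplying it by polynomials. This yields a necessary and sufficient condition for the rate $n^{-1/4}$, a classification of experts that are linear in features, and exact limiting exponents for common networks.

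The results assume a lower bound on the weights and a free output bias. The lower bounds are locally minimax, so they do not assert that the MLE is this slow at the single point $G_0$. Two questions remain open: the exact order in $m$ in Theorem 2(c), and a comparably explicit formula for $\kappa_\infty$ for every expert that is nonlinear in its parameters.

## A PROOF OF MAIN RESULTS

We first state three lemmas. Their proofs are in Appendix B.

**Moment bounds.** The loss is bounded, and it vanishes when $p_G=p_{G_0}$. It is therefore enough to check (1) along sequences in $\mathcal O_{k,\beta}$ with $\delta:=H(p_G,p_{G_0})\to0$. We omit the sequence index and pass to subsequences freely.

For $i\in\mathcal A=\mathcal A(G)$, write $\Delta\theta_i=\theta_i-\theta^0$ and
$$U_i(x)=h(x,\eta_i)-h(x,\eta^0)+\Delta b_i.$$
Let $w_i(x)$ be the Taylor polynomial of order $2m$, in $(\Delta c_i,\Delta\Gamma_i)$, of the gate ratio $f_{\mathcal L}(x|c_i,\Gamma_i)/f_{\mathcal L}(x|c^0,\Gamma^0)$. It is a polynomial in $x$ of degree at most $4m$, and it equals $1$ when $\Delta\theta_i=0$.

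**Lemma 1.** *Eventually $1\le|\mathcal A|\le m$ and $\|\Delta\theta_i\|\lesssim\delta^{1/(2m)}$ for $i\in\mathcal A$. Moreover, for every fixed $x$,*
$$\sum_{i\in\mathcal A}\pi_iw_i(x)U_i(x)=O(\delta),\tag{5}$$
$$\sum_{i\in\mathcal A}\pi_iw_i(x)\big(U_i(x)^2+\Delta\nu_i\big)=O(\delta),\tag{6}$$
$$\sum_{i\in\mathcal A}\pi_i\big(\Delta c_i\Delta c_i^\top+\Delta\Gamma_i\big)=O(\delta).\tag{7}$$

We will use two facts about a finite-dimensional space of functions. It is closed under pointwise limits, and its norm is controlled by the values at finitely many points.

**Clusters.** Let $F^0=F(\cdot|\theta^0)$ and let $\varepsilon\downarrow0$. Define
$$B_\varepsilon=\{(x,y):\|x\|\le\log(1/\varepsilon),\ |y-h(x,\eta^0)-b^0|\le\log(1/\varepsilon)\}.$$
We write $E=\widetilde O(\varepsilon^N)$ if $|E|\le\varepsilon^N\log^K(1/\varepsilon)F^0$ on $B_\varepsilon$ for some $K$ and all small $\varepsilon$.

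An atom $\theta(\varepsilon)$ is *near* if $\|\theta(\varepsilon)-\theta^0\|=O(\varepsilon^a)$ for some $a>0$. A *cluster* is a sum $\sum_i\omega_i(\varepsilon)F(\cdot|\theta_i(\varepsilon))$ over a fixed number of near atoms, with weights bounded above and below by positive constants.

By (A1), each $\theta$-derivative of $\log F$ at a near atom is bounded on $B_\varepsilon$ by a power of $\log(1/\varepsilon)$. Hence $F/F^0\to1$ uniformly there. It follows that every $\theta$-derivative of $F$, multiplied by any function of $x$ of polynomial growth, is $\widetilde O(1)$. Taylor expansions between near atoms therefore hold with $\widetilde O$ remainders.

**Lemma 2 (Splitting).** *Let $\theta(\varepsilon)$ be near, let $\tau=\varepsilon^a$ with $a>0$, and let $r>R\ge0$ be integers. Let $P_\varepsilon(x,t)$ be a polynomial of degree at most $R$ with coefficients $O(\tau^{R+1})$. Then*
$$\big(1+P_\varepsilon(x,\partial_b)\big)F(\cdot|\theta(\varepsilon))$$
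*equals, up to $\widetilde O(\tau^r)$, a cluster of at most $\binom{R+d}{d}r^2$ atoms, all with the same $\eta$ as $\theta(\varepsilon)$. If $P_\varepsilon$ does not depend on $x$, then $r$ atoms suffice.*

**Lemma 3.** *Suppose that a cluster of at most $m$ atoms equals $F^0+\widetilde O(\varepsilon^N)$, where $N>0$, and that $\max_i|\lambda^\top\Delta\eta_i|\gtrsim\varepsilon^\mu$. Then $\kappa_m(\lambda)\le\mu/(2N)$.*

Lemma 1 gives $\kappa_m\ge1/(4m)$. Lemma 3, applied to two equally weighted atoms at $\eta^0\pm\varepsilon\lambda$, gives $\kappa_m\le1/4$.

### A.1 Proof of Theorem 1

**Part (a).** Let $s=\max_{i\in\mathcal A}\|\Delta\eta_i\|$, and suppose that $s^2/\delta\to\infty$. Along a subsequence,
$$s^{-2}\sum_i\pi_i\Delta\eta_i\Delta\eta_i^\top\to A\succeq0,\qquad\operatorname{tr}A\ge\beta.$$
At each fixed $x$ we have $w_i\to1$ and
$$U_i=\Delta b_i+\nabla h^\top\Delta\eta_i+\tfrac12\Delta\eta_i^\top\nabla^2h\,\Delta\eta_i+o(s^2),$$
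$$U_i^2=\Delta b_i^2+2\Delta b_i\nabla h^\top\Delta\eta_i+(\nabla h^\top\Delta\eta_i)^2+o(s^2).$$
After multiplication by $w_i$, the first two terms of each line lie in a fixed finite-dimensional subspace of $\mathcal M$. So does $w_i\Delta\nu_i$. Divide (5) and (6) by $s^2$ and pass to the limit. We obtain $\operatorname{tr}(A\nabla^2h)\in\mathcal M$ and $\nabla h^\top A\nabla h\in\mathcal M$, contradicting $\mathcal C(\mathcal M)=\{0\}$. Hence $s^2\lesssim\delta$.

**Part (b).**

**Step 1 - Cancellation through the PDE.** Write $A=\sum_{l=1}^qa_la_l^\top$, and let $R$ bound the degrees of the polynomials in (2). For an integer $r>R$, define $\tau$ and $\varrho$ by
$$\varepsilon^2=\tau^{r/2+R+1},\qquad\varrho=\tau^{r/2}.$$
Let $F[u]$ denote $F^0$ with $\eta^0$ replaced by $\eta^0+u$, and let $e_l$ be the coordinate vectors. Consider
$$S=\sum_{l=1}^q\sum_\pm\Big\{F[\pm\varepsilon a_l]+\Big(1-\frac{\varepsilon^2}{2q}P_0\mp\frac{\tau^{R+1}}2P_l\Big)F[\pm\varrho e_l]\Big\},$$
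where $P_l$ stands for $P_l(x,\partial_b)$. Since $\tau^{R+1}\varrho=\varepsilon^2\le\varrho$, Taylor expansion at $\theta^0$ gives
$$S=4qF^0+\varepsilon^2\Big(\operatorname{tr}(A\nabla_\eta^2F)-P_0F-\sum_lP_l\,\partial_{\eta_l}F\Big)+\widetilde O(\varrho^2).$$
By (2), $S=4qF^0+\widetilde O(\tau^r)$.

**Step 2 - Realization by a mixture.** Lemma 2 applies to each of the $2q$ terms that carry an operator. So $F^0$ equals a cluster of at most $2q+2q\binom{R+d}dr^2$ atoms, up to $\widetilde O(\varepsilon^N)$ with $N=4r/(r+2R+2)$.

Since $A\lambda\ne0$, some $\lambda^\top a_l$ is nonzero. Lemma 3 with $\mu=1$ gives
$$\kappa_m(\lambda)\le\frac18+\frac{R+1}{4r}$$
whenever $m$ is at least the number of atoms. For large $m$ we may take $r$ of order $\sqrt m$. If the coefficients are constant, the $P_l$ do not depend on $x$, and we may take $r$ of order $m$. Enlarging $C$ covers small $m$.

**Part (c).** When $\Delta\Gamma_i=0$, equation (7) gives $\|\Delta c_i\|\lesssim\delta^{1/2}$. Thus $w_i-1$ is an affine function of size $O(\delta^{1/2})$, up to $O(\delta)$. In the proof of (a) we then have
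$$(w_i-1)\nabla h^\top\Delta\eta_i=O(\delta^{1/2}s)=o(s^2).$$
All the terms that were placed in $\mathcal M$ now lie in $\mathcal M_0$ up to $o(s^2)$. The rest of the argument is unchanged. ∎

### A.2 Proof of Theorem 2

**Step 1 - From a variance identity to a mixture.** Fix an identity (3). For $\xi\in\mathbb R^M$, let $\Pi_\xi(x,t,\varepsilon)$ be the truncation modulo $\varepsilon^N$ of
$$e^{-pt^2/2}\prod_{i=1}^M\sum_{l\ge0}\frac1{l!}\Big(\frac{w_i-1}2\Big)^l\mathrm{He}_{2l}(\xi_i).$$
Both $p$ and $w_i-1$ are divisible by $\varepsilon$. So $\Pi_\xi-1$ is a polynomial in $(x,t)$ with coefficients $O(\varepsilon)$. Its degree is at most $R=C_0N$, where the integer $C_0$ depends only on the degrees of $p$ and the $w_i$.

A standard normal variable $Z$ satisfies $\mathbb E[\mathrm{He}_l(Z)e^{aZ}]=a^le^{a^2/2}$. For independent standard normal $\xi_i$, it follows that
$$\mathbb E\Big[\Pi_\xi\,e^{t\sum_i\xi_iu_i}\Big]\equiv\exp\Big\{\frac{t^2}2\Big(\sum_iw_iu_i^2-p\Big)\Big\}\equiv1\pmod{\varepsilon^N}.\tag{8}$$
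Modulo $\varepsilon^N$, the integrand has degree at most $2N-2$ in each $\xi_i$. Hence (8) remains true when the $\xi_i$ follow the $(N+1)$-point Gauss–Hermite law, which we use from now on.

Let $\theta_\xi$ be the atom obtained from $\theta^0$ by adding $\sum_i\xi_iu_i\in\mathcal V$ to the mean function. Taylor expansion and (8), with $t=\partial_b$, give
$$\mathbb E\big[\Pi_\xi(x,\partial_b,\varepsilon)F(\cdot|\theta_\xi)\big]=F^0+\widetilde O(\varepsilon^N).$$
Apply Lemma 2 at each node $\xi$, with $\tau=\varepsilon^{1/(R+1)}$ and $r=N(R+1)$. This gives a cluster equal to $F^0+\widetilde O(\varepsilon^N)$ with at most $C_1N^{M+d+4}$ atoms, where $C_1$ depends only on $C_0$, $M$ and $d$.

Finally, $\mathbb E(\sum_i\xi_i\lambda(u_i))^2=\sum_i\lambda(u_i)^2\gtrsim\varepsilon^{2\mu}$. Lemma 3 yields
$$\kappa_m(\lambda)\le\frac{\mu}{2N}\qquad\text{for }m\ge C_1N^{M+d+4}.\tag{9}$$

**Step 2 - From mixtures to a variance identity.** Let $\kappa>\kappa_m(\lambda)$ be rational. For some $\beta$ there is a sequence with $D_\lambda(G,G_0)/\delta^{2\kappa}\to\infty$, and necessarily $\delta\to0$. We may assume that $\mathcal A=\{1,\dots,M\}$ and that the loss equals $|\lambda(U_1)|$.

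Let $Q$ be the left side of (6). It lies in a fixed finite-dimensional space, and its coordinates are polynomials in $(\pi_i,\Delta\theta_i)_{i\le M}$. By (6), $\|Q\|\lesssim\delta$. The sequence therefore eventually lies in the semialgebraic set
$$E=\big\{(\pi_i,\Delta\theta_i)_{i\le M}:\ \beta\le\pi_i\le1,\ \ \lambda(U_1)\ne0,\ \ \|Q\|\le|\lambda(U_1)|^{1/(2\kappa)}\big\}.$$
It accumulates at a point where all $\Delta\theta_i=0$.

The curve selection lemma [17, Proposition 8.1.13] states that each point in the closure of a semialgebraic set is the value at $0$ of a real analytic arc that lies in the set for small $\varepsilon>0$. Take such an arc in $E$, and let $\mu_1$ be the order of $\lambda(U_1)$ along it. Then $Q\equiv0\pmod{\varepsilon^N}$ with $N=\lceil\mu_1/(2\kappa)\rceil$.

Put $u_i=\sqrt{\pi_i}\,U_i$ and $p=-\sum_i\pi_iw_i\Delta\nu_i$. Truncate these series and the $w_i$ beyond order $\max(N,\mu_1)$. We obtain a variance identity with $\mu/(2N)\le\kappa$. Together with (9), this proves (a).

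**Step 3 - Proof of (b).** Put $\delta_l=\delta^{2^{-l}}$. We show by induction that $\operatorname{dist}(U_i,\mathcal V_l)\lesssim\delta_l$. The case $l=0$ is trivial.

Given the claim for $l$, write $U_i=v_i+f_i+O(\delta_l)$. Here $v_i\in\mathcal V_{l+1}$, and $f_i$ lies in a fixed complement of $\mathcal V_{l+1}$ in $\mathcal V_l$. By (6),
$$\sum_i\pi_iw_if_i^2=-\sum_i\pi_iw_i\big(v_i^2+2v_if_i+\Delta\nu_i\big)+O(\delta_l).$$
The sum on the right lies in a fixed finite-dimensional subspace of $\mathcal P\mathcal V_{l+1}\mathcal V_l$.

Suppose that $\max_i\|f_i\|^2/\delta_l\to\infty$. Dividing by $\max_i\|f_i\|^2$ and passing to the limit gives
$$\sum_i\bar\pi_i\bar f_i^2\in\mathcal P\mathcal V_{l+1}\mathcal V_l,$$
where $\bar\pi_i\ge\beta$ and the $\bar f_i$ lie in the complement and are not all zero. But $\mathcal V_{l+1}$ is a fixed point of (4) for $\mathcal U=\mathcal V_l$, so every $\bar f_i$ lies in $\mathcal V_{l+1}$. This is a contradiction.

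Thus $\|f_i\|\lesssim\delta_{l+1}$, which completes the induction. If $\lambda$ vanishes on $\mathcal V_l$, we get $D_\lambda(G,G_0)\lesssim\delta^{2^{-l}}$.

**Step 4 - Proof of (c).** We construct one identity that has every order. Since $\mathcal S'=\mathcal S$, the chain (4) for $\mathcal U=\mathcal S$ reaches $\mathcal W_L=\mathcal S$ for some $L\ge1$.

Put $\Phi_0=\{1\}$. For $1\le l\le L$, add up the relations (4) over a basis of $\mathcal W_l$. Every function squared in these relations belongs to $\mathcal W_l$. We get a finite spanning family $\Phi_l$ of $\mathcal W_l$ with
$$\sum_{f\in\Phi_l}f^2\in\mathcal P\,\mathcal W_{l-1}\mathcal W_L.\tag{10}$$

Set $n_l=2^{L+1}-2^{L-l}$, so that $2n_l=1+n_{l-1}+n_L$. Let $u_1,\dots,u_T$ list the elements $\varepsilon^{n_l}f$ with $f\in\Phi_l$ and $0\le l\le L$. Multiplying (10) by $\varepsilon^{2n_l}$ and summing over $l$ gives
$$\sum_iu_i^2=\varepsilon^{2n_0}+\varepsilon\sum_{i,j}p_{ij}u_iu_j$$
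for some $p_{ij}\in\mathcal P$. Consequently,
$$\sum_{i,j}\Big[(1-T\varepsilon p_{ij})(u_i+u_j)^2+(1+T\varepsilon p_{ij})(u_i-u_j)^2\Big]=4T\varepsilon^{2n_0}.$$
This is a variance identity of every order $N$, with $M=2T^2$. Its $\lambda$-order is at most $n_L$, because $\Phi_L$ spans $\mathcal S$. Now (9) gives (c) with $\gamma=1/(M+d+4)$. ∎

### A.3 Proof of Theorem 3

**Step 1 - Algebraic independence.** For a unit with true pre-activation $z$, let $\psi=\tanh z$ in a tanh network, and $\psi=(1+e^{-z})^{-1}$ in a sigmoid or SiLU network. Then:

| | $\sigma(z)$ | $\sigma'(z)$ | $\sigma(z)^2$ |
|---|---|---|---|
| tanh | $\psi$ | $1-\psi^2$ | $1-\sigma'$ |
| sigmoid | $\psi$ | $\psi-\psi^2$ | $\sigma-\sigma'$ |
| SiLU | $z\psi$ | $(1+z)\psi-z\psi^2$ | $(1+z)\sigma-z\sigma'$ |

We claim that the functions $\psi$ of all hidden units are algebraically independent over $\mathcal P$. We use Ax's theorem [18]: if $y_1,\dots,y_K\in t\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then the field generated by the $y_a$ and the $e^{y_a}$ has transcendence degree at least $K$ over $\mathbb C(t)$.

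Take $y_a(t)=z_a(x+te)-z_a(x)$, where $a$ runs over all hidden units. By genericity and analyticity, the hypothesis holds for almost every $(x,e)$. Each $y_a$ is a rational function of $t$ and of the exponentials from earlier layers. So the $e^{y_a}$ are algebraically independent over $\mathbb C(t)$. The same holds for the $\psi_a$, since each is a nonconstant rational function of $e^{y_a}$. The coefficients of any relation over $\mathcal P$ thus vanish on almost every line, which proves the claim.

Let $\mathcal R$ be the ring generated by $\mathcal P$ and the functions $\psi$ of all hidden layers but the last. It is an integral domain containing $z_l$ and the entries of $\nabla_\zeta z_l$. The last-layer functions $\psi_1,\dots,\psi_J$ are algebraically independent over $\mathcal R$.

Genericity holds almost everywhere, by induction on the layers. In a nontrivial rational combination of pre-activations, choose a unit from the highest layer that occurs. The combination is affine in an incoming weight of that unit, and the slope is a nonconstant function of $x$. So the combination is constant for at most one value of that weight.

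**Step 2 - Proof of (a).** Put $\chi_l=z_l$ for SiLU and $\chi_l=1$ otherwise. Let $s=\max_i\|\Delta\zeta_i\|$. At each fixed $x$ we have $U_i=\overline U_i+O(s^2)$, where
$$\overline U_i=\Delta b_i+\sum_l\big[\Delta v_{il}\,\sigma(z_l)+\ell_{il}\,\sigma'(z_l)\big],\qquad\ell_{il}=v_{il}\nabla_\zeta z_l^\top\Delta\zeta_i\in\mathcal R.$$
By the table,
$$\overline U_i=p_{i0}+\sum_l\big(p_{il}\psi_l-\chi_l\ell_{il}\psi_l^2\big),$$
with coefficients in $\mathcal R$ that satisfy $p_{i0}=O(\delta^{1/(2m)})$ and $p_{il}=\chi_l\Delta v_{il}+O(s)$.

Since $\overline U_i\to0$, equation (6) gives
$$\sum_i\pi_iw_i(\overline U_i^2+\Delta\nu_i)=O(\delta)+o(s^2).$$
The left side lies in a fixed finite-dimensional subspace of $\mathcal R[\psi_1,\dots,\psi_J]$. Each of its coefficients therefore obeys the same bound.

The coefficient of $\psi_l^4$ is $\chi_l^2\sum_i\pi_iw_i\ell_{il}^2$. If $s^2/\delta\to\infty$, dividing by $s^2$ produces in the limit a unit vector $\dot\zeta$ with $\nabla_\zeta z_l^\top\dot\zeta=0$ for all $l$. This contradicts (A3). Hence $s\lesssim\delta^{1/2}$, and the hidden parameters have $\kappa_m=1/4$.

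The coefficient of $\psi_l^2$ now gives
$$\sum_i\pi_iw_i\big(p_{il}^2-2p_{i0}\chi_l\ell_{il}\big)=O(\delta).$$
Evaluating at a point where $\chi_l\ne0$ yields $|\Delta v_{il}|^2\lesssim\delta^{1/2+1/(2m)}$. Thus each output weight has $\kappa_m\ge\frac18+\frac1{8m}$.

For the reverse inequality, let $A$ be the coordinate projection onto $v_l$. Then $\operatorname{tr}(A\nabla^2h)=0$ and $\nabla h^\top A\nabla h=\sigma(z_l)^2$. The functions $\sigma(z_l)$ and $v_l^0\sigma'(z_l)$ are the derivatives of $h$ in $v_l$ and in the bias of unit $l$. By the last column of the table, $A\in\mathcal C(\mathcal M)$. The coefficients are constant for tanh and sigmoid, and polynomial for SiLU with one hidden layer. Theorem 1(b) completes the proof of (a).

**Step 3 - Proof of (b).** By Theorem 1(a), it suffices to show that the cone is trivial. Let $A=\sum_ia_ia_i^\top\in\mathcal C(\mathcal M)$, and write
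$$\nabla h^\top a_i=\sum_l\big[\alpha_{il}\sigma(z_l)+\ell_{il}\sigma'(z_l)\big],\qquad\alpha_{il}\in\mathbb R,\quad\ell_{il}\in\mathcal R,$$
where $\mathcal R=\mathcal P$ for one hidden layer. Then
$$\sum_i(\nabla h^\top a_i)^2=p+\sum_l\big[p_l\,\sigma(z_l)+r_l\,\sigma'(z_l)\big]\tag{11}$$
with $p,p_l\in\mathcal P$ and $r_l\in\mathcal R$. We show that all $\alpha_{il}$ and $\ell_{il}$ vanish, so that $A=0$ by (A3).

*SiLU.* The coefficient of $\psi_l^4$ in (11) gives $\ell_{il}=0$. Put $A_l=\sum_i\alpha_{il}^2$. The coefficients of $\psi_l^2$ and $\psi_l$ give
$$A_lz_l^2=-r_lz_l,\qquad0=p_lz_l+r_l(1+z_l).$$
Hence $p_l=A_l(1+z_l)$. With at least two hidden layers, $z_l\notin\mathcal P$ by Step 1. Therefore $A_l=0$.

*GELU and softplus.* Fix $l$. Choose a vector $e$ orthogonal to the input weight vector of unit $l$ and to no other. Along $x+te$ with $t\to\infty$, the value of $z_l$ stays fixed. For $a\ne l$, the pair $(\sigma(z_a),\sigma'(z_a))$ is exponentially close to $(z_a,1)$ or to $(0,0)$, and the choice does not depend on $x$.

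Make these replacements in (11). The difference of the two sides becomes a polynomial in $t$ that tends to zero, so it vanishes at $t=0$. It follows that
$$\sum_i\big(\alpha_{il}\sigma(z_l)+\ell_{il}\sigma'(z_l)\big)^2\in\mathcal P+\mathcal P\sigma(z_l)+\mathcal P\sigma'(z_l).$$

For both activations, $\sigma$ and $\sigma'$ are algebraically independent over $\mathbb R(z)$:

- For softplus, $\sigma'$ is transcendental and meromorphic, while $\sigma=\log(1+e^z)$ has infinitely many branches around $i\pi$.
- For GELU, $\mathbb R(z,\sigma,\sigma')=\mathbb R(z,\phi,\Phi)$, where $\phi$ and $\Phi$ are the normal density and distribution function. The function $\phi$ is transcendental. By Liouville's theorem [19], $\Phi$ is not elementary, so it is not algebraic over $\mathbb R(z,\phi)$.

The coefficients of $\sigma^2$ and $\sigma'^2$ now give $\sum_i\alpha_{il}^2=\sum_i\ell_{il}^2=0$. ∎

## B PROOF OF REMAINING RESULTS

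By (A1), each $\theta$-derivative of $F$ is bounded on the convex hull of $\Theta$ by an integrable function of the form
$$K(1+\|x\|+|y|)^K\exp\Big\{-\|x\|^2/K-\big(|y|-K(1+\|x\|)^K\big)_+^2/K\Big\}.\tag{12}$$

### B.1 Proof of Proposition 1

Distinct Gaussian densities are linearly independent. So for almost every $x$, the atoms of $G$ split into sets $I_1,\dots,I_{k_0}$ with two properties. The atoms in $I_j$ have the same conditional mean and variance at $x$ as $\theta_j^0$, and
$$\sum_{i\in I_j}\pi_if_{\mathcal L}(x|c_i,\Gamma_i)=\pi_j^0f_{\mathcal L}(x|c_j^0,\Gamma_j^0).$$
If a partition occurs on a set of positive measure, these equations hold for all $x$ by analyticity. The atoms in $I_j$ then have gate $(c_j^0,\Gamma_j^0)$ and total mass $\pi_j^0$.

The true gates are distinct, so only one partition has this property. The mean functions in $I_j$ therefore agree with the true one almost everywhere, and hence everywhere. Assumption (A3) gives $G=G_0$. ∎

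### B.2 Proof of Proposition 2

By (12), $p_G$ is Lipschitz in its parameters with an integrable Lipschitz function. The class thus has $L^1$ bracketing entropy $O(\log(1/u))$ at scale $u$. The same holds for $H$, since $H^2\le\frac12\|\cdot\|_1$. For a class with this entropy, [20, Theorem 7.4] gives a constant $K$ such that
$$\sup_{G\in\mathcal O_{k,\beta}}\mathbb P_G\Big(H(p_{\widehat G_n},p_G)>K\sqrt{\log n/n}\Big)\lesssim1/n.$$
Part (a) follows from (1) and $D_\lambda(\widehat G_n,G)\le D_\lambda(\widehat G_n,G_0)+D_\lambda(G,G_0)$.

For (b), inequality (1) fails for some $\beta$, and hence for all smaller $\beta$. Choose measures $G$ with $D_\lambda(G,G_0)/\delta^{2\kappa}\to\infty$, and put $n=\lfloor1/(8\delta^2)\rfloor$. Both $G$ and $G_0$ lie in $\mathcal N_n$, and their $n$-fold product laws are within total variation distance $1/2$. By Le Cam's two-point bound, every estimator has risk at least $D_\lambda(G,G_0)/4$ at one of them. This proves (b). ∎

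### B.3 Proof of Lemma 1

**Step 1 - Separating the cells.** Let $\mathcal A_j$ be the cell of $\theta_j^0$, and put $\rho=\max_j\max_{i\in\mathcal A_j}\|\theta_i-\theta_j^0\|$. Compactness, Proposition 1 and $\pi_i\ge\beta$ imply that $\rho\to0$ and that every cell is eventually nonempty. Thus $|\mathcal A_j|\le m$.

Let $T_j$ be the Taylor approximation of order $2m$ at $\theta_j^0$ of
$$\Xi_j=\sum_{i\in\mathcal A_j}\pi_iF(\cdot|\theta_i)-\pi_j^0F(\cdot|\theta_j^0).$$
It lies in the span $\mathcal E_j$ of the derivatives of $F$ at $\theta_j^0$ of order at most $2m$. By (12), $\|\Xi_j-T_j\|_1\lesssim\rho^{2m+1}$.

At fixed $x$, an element of $\mathcal E_j$ is a polynomial in $y$ times the $j$-th true conditional density. Nonzero polynomial multiples of distinct Gaussian densities are linearly independent. By (A2), the sum of the spaces $\mathcal E_j$ is therefore direct. Since $\|p_G-p_{G_0}\|_1\lesssim\delta$, we obtain
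$$\|T_j\|_1\lesssim\delta':=\delta+\rho^{2m+1}.$$

**Step 2 - Moments.** Define polynomials $M_l$ by $e^{ut+vt^2/2}=\sum_lM_l(u,v)t^l/l!$. Fix a cell, and measure all differences from its true atom, written $\theta^0$. For fixed $x,e\in\mathbb R^d$ and $l\ge1$, consider the linear functionals
$$f\mapsto\frac{\int M_l(y-h(x,\eta^0)-b^0,-\nu^0)f(x,y)\,dy}{f_{\mathcal L}(x|c^0,\Gamma^0)},$$
$$f\mapsto\iint M_l\big(e^\top(x'-c^0),-e^\top\Gamma^0e\big)f(x',y)\,dx'dy.$$
They are bounded on the finite-dimensional space $\mathcal E_j$, and they commute with $\theta$-derivatives of $F$. By Taylor's theorem, their values on $\Xi_j$ and $T_j$ differ by $O(\rho^{2m+1})$. Evaluating them on $\Xi_j$, and replacing each gate ratio by $w_i$, gives
$$\sum_i\pi_iw_i(x)M_l(U_i(x),\Delta\nu_i)=O(\delta'),\qquad\sum_i\pi_iM_l(e^\top\Delta c_i,e^\top\Delta\Gamma_ie)=O(\delta').\tag{13}$$

**Step 3 - Rigidity.** We use [8, Theorem 2.2]: if $\omega_1,\dots,\omega_m>0$ and real $u_i,v_i$ satisfy $\sum_{i=1}^m\omega_iM_l(u_i,v_i)=0$ for $1\le l\le2m$, then all $u_i$ and $v_i$ vanish. Fewer than $m$ terms are covered by splitting a term.

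Note that $M_l(au,a^2v)=a^lM_l(u,v)$. By compactness,
$$\max_i(|u_i|+|v_i|^{1/2})^{2m}\lesssim\max_{1\le l\le2m}\Big|\sum_i\omega_iM_l(u_i,v_i)\Big|$$
whenever the left side is at most $1$ and the weights stay in a compact subset of $(0,\infty)$.

Finitely many vectors $e$ control $(\Delta c_i,\Delta\Gamma_i)$. By (A3), the values of $U_i$ at finitely many points control $(\Delta\eta_i,\Delta b_i)$. Applying the last inequality to (13) in every cell gives $\rho^{2m}\lesssim\delta+\rho^{2m+1}$. Hence $\rho^{2m}\lesssim\delta$ and $\delta'\lesssim\delta$. Equations (5)–(7) are the cases $l=1,2$ of (13). ∎

### B.4 Proof of Lemma 2

Powers of linear forms span the polynomials of each degree. So $P_\varepsilon$ is an average of $\binom{R+d}d$ polynomials in $(e^\top x,t)$, for fixed vectors $e$, each of degree at most $R$ and with coefficients $O(\tau^{R+1})$. It suffices to realize one of them with $r^2$ atoms. Write it as
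$$P=\sum_{i+j\le R}p_{ij}z^it^j,\qquad z=e^\top x.$$

Let $\xi,\xi'$ be independent with the $r$-point Gauss–Hermite law. This law has positive weights and matches the standard normal moments up to order $2r-1$. Hence
$$\mathbb E[\mathrm{He}_i(\xi)\mathrm{He}_{i'}(\xi)]=i!\,\mathbf 1_{\{i=i'\}}\qquad(i,i'<r).$$

With $\theta(\varepsilon)=(c,\Gamma,\eta,b,\nu)$, define
$$F_{\xi,\xi'}=e^{\tau\xi z-\tau^2z^2/2}f_{\mathcal L}(x|c,\Gamma)\,f_{\mathcal D}\big(y\,|\,h(x,\eta)+b+\tau\xi',\,\nu-\tau^2\big).$$
Completing the square shows that $F_{\xi,\xi'}$ is a constant $1+O(\tau)$ times $F(\cdot|\theta')$, where $\theta'=\theta(\varepsilon)+O(\tau)$ has the same $\eta$. Expanding in $\tau$ and using $2\partial_\nu F=\partial_b^2F$ gives
$$F_{\xi,\xi'}=\sum_{i+j<r}\tau^{i+j}\frac{\mathrm{He}_i(\xi)\mathrm{He}_j(\xi')}{i!\,j!}\,z^i\partial_b^jF(\cdot|\theta(\varepsilon))+\widetilde O(\tau^r).$$

Now set
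$$W=1+\sum_{i+j\le R}p_{ij}\tau^{-i-j}\mathrm{He}_i(\xi)\mathrm{He}_j(\xi').$$
At every node $W=1+O(\tau)$, so $\mathbb E[WF_{\xi,\xi'}]$ is a cluster of $r^2$ atoms. By orthogonality it equals
$$(1+P(x,\partial_b))F(\cdot|\theta(\varepsilon))+\widetilde O(\tau^r).$$
If $P_\varepsilon$ does not depend on $x$, omit the averaging and the variable $\xi$, which leaves $r$ atoms. ∎

### B.5 Proof of Lemma 3

By Gaussian tail bounds, a near atom puts mass $O(\varepsilon^{N'})$ outside $B_\varepsilon$, for every $N'$. The total mass of the cluster is therefore $1+O(\varepsilon^N\log^K(1/\varepsilon))$. Its normalization $f$ still equals $F^0+\widetilde O(\varepsilon^N)$, and
$$2H^2(f,F^0)\le\int_{B_\varepsilon}\frac{(f-F^0)^2}{F^0}+\int_{B_\varepsilon^c}(f+F^0)\lesssim\varepsilon^{2N}\log^{K'}(1/\varepsilon).$$

Let $G_\varepsilon$ be obtained from $G_0$ by distributing the mass of $\theta^0$ over the atoms of $f$, in proportion to their weights. For small $\varepsilon$, it lies in $\mathcal O_{k,\beta}$ for a fixed $\beta>0$, and the new atoms form the cell of $\theta^0$. By convexity of $H^2$, the same bound holds for $H^2(p_{G_\varepsilon},p_{G_0})$. Since $D_\lambda(G_\varepsilon,G_0)\gtrsim\varepsilon^\mu$, inequality (1) fails for every $\kappa>\mu/(2N)$. ∎
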